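# Convergence of the Ishikawa and Extragradient Iterations for Lipschitz Pseudocontractive Operators on $L^p$ Spaces with $p\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Ishikawa's two-step iteration, on which algorithms for split equality problems with Lipschitz quasi-pseudocontractive operators are built, outside Hilbert spaces. Let $2\le p<\infty$, and let $T$ be an $L$-Lipschitz pseudocontraction of a whole $L^p$ space that has a fixed point. We prove that the Ishikawa iteration converges weakly to a fixed point for all constant parameters $0<\alpha\le\beta$ below a threshold depending only on $p$ and $L$. The same holds for Korpelevich's extragradient method. The smallest residual after $n$ steps is $O(n^{-1/2}\log n)$. For demicompact $T$, we obtain strong convergence under Ishikawa's original conditions, provided that the parameters vary slowly. An example shows that, for every $p>2$, the constant-parameter result fails for quasi-pseudocontractive operators, so that the Hilbert space proof cannot be carried over.

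## 1. Introduction

Throughout this paper, $2\le p<\infty$ and $E$ is a closed linear subspace of a real $L^p$ space. Examples are $L^p$, $\ell^p$, and the Sobolev spaces $W^{k,p}$. We write $I$ for the identity and $\operatorname{Fix}(T)$ for the fixed-point set of $T$.

Extending a problem of Moudafi [1], Li, Zhou, and Che [2] considered the problem of finding, in Hilbert spaces,

$$x\in\bigcap_i\operatorname{Fix}(S_i),\quad y\in\bigcap_j\operatorname{Fix}(T_j)\quad\text{such that}\quad A_1x=A_2y\in K. \tag{1}$$

Here $A_1,A_2$ are bounded linear operators, and $S_i,T_j$ are $L$-Lipschitz quasi-pseudocontractive operators defined on the whole space. Following Chang, Wang, and Qin [3], they replace each such operator $T$ by

$$U=(1-\alpha)I+\alpha T\big((1-\beta)I+\beta T\big). \tag{2}$$

Their analysis rests on the fact that $U$ is quasi-nonexpansive when $0<\alpha<\beta<1/(1+\sqrt{1+L^2})$.

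The operator (2) is one step of the iteration of Ishikawa [4],

$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n. \tag{3}$$

He proved strong convergence for Lipschitz pseudocontractions of compact convex subsets of a Hilbert space, under the conditions $\alpha_n\le\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$. Liu [5] treated the quasi-pseudocontractive case. Chidume and Mutangadura [6] showed that the one-step Mann iteration can fail. A close relative of (3) is the extragradient method of Korpelevich [7], which for $A=I-T$ reads

$$y_n=x_n-\beta_nAx_n,\qquad x_{n+1}=x_n-\beta_nAy_n. \tag{4}$$

Whether Ishikawa's theorem extends to more general Banach spaces is a long-standing question; see [8, 9]. The closest results known to us strengthen the hypothesis on the operator or change the method. Chidume [10] treated strong pseudocontractions in $L^p$, $p\ge2$. Zhou [11] and Aoyama, Iiduka, and Takahashi [12] treated strict pseudocontractions and inverse strongly accretive operators in 2-uniformly smooth spaces. For general Lipschitz pseudocontractions, Chidume and Zegeye [8] added an anchor term.

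The obstacle is the following. For $p>2$, one step of (3) decreases $\|x_n-q\|^p$, $q\in\operatorname{Fix}(T)$, only up to an error of order $\alpha_n\beta_n^3\|Ax_n\|^2$. The guaranteed decrease is of order $\alpha_n\beta_n^{p-1}\|Ax_n\|^p$, which does not absorb the error when the residual is small. For constant or slowly decreasing parameters, $\sum\alpha_n\beta_n^3$ diverges.

In this paper, we prove that the errors are nevertheless summable for every Lipschitz pseudocontraction $T:E\to E$ with a fixed point, provided that the parameters are small and vary slowly. This gives stability, a residual rate, and strong convergence under compactness for (3) and (4) (Theorem 8). For constant parameters it gives weak convergence with no compactness (Theorem 9), also for finite families (Corollary 10). Example 11 shows that quasi-pseudocontractivity is not enough for any $p>2$.

The idea is that an orbit which keeps producing errors must be almost straight, and the operator must be almost constant along its long chords. We can then subtract the mean velocity and obtain a slower orbit with the same errors. Repeating this on shorter and shorter time scales contradicts the Lipschitz condition.

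We do not settle the case $1<p<2$, operators defined only on a convex subset, or arbitrarily oscillating parameters. Nor do we treat the general linear constraint of (1) in $L^p$.

## 2. Preliminaries

We use $\to$ and $\rightharpoonup$ for strong and weak convergence. Put

$$\psi(t)=|t|^{p-2}t,\qquad V(t)=|t|^{(p-2)/2}t,\qquad \langle u,\varphi\rangle=\int u\varphi .$$

The functions $\psi$ and $V$ act pointwise. In this section, $c,C>0$ depend only on $p$ and on the number $\kappa$ of Definition 4.

For real $w,z$, let $\Delta_w(z)=|w+z|^p-|w|^p-p\psi(w)z$. It is standard (see, e.g., [13]) that

$$\Delta_w(z)\asymp z\big(\psi(w+z)-\psi(w)\big)\asymp|V(w+z)-V(w)|^2\asymp(|w|+|z|)^{p-2}z^2. \tag{5}$$

With Hölder's inequality this gives, for $u,v\in L^p$,

$$\begin{gathered}c\|u-v\|^p\le\|V(u)-V(v)\|_2^2\le C(\|u\|+\|v\|)^{p-2}\|u-v\|^2,\\ \langle u-v,\psi(u)-\psi(v)\rangle\ge c\|u-v\|^p,\\ \|\psi(u)-\psi(v)\|_{p/(p-1)}\le C(\|u\|+\|v\|)^{p-2}\|u-v\|.\end{gathered} \tag{6}$$

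**Definition 1.** An operator $A:E\to E$ is *accretive* if $\langle Ax-Ay,\psi(x-y)\rangle\ge0$ for all $x,y$. An operator $T:E\to E$ is called

(i) *pseudocontractive* if $I-T$ is accretive;

(ii) *quasi-pseudocontractive* if $\operatorname{Fix}(T)\ne\emptyset$ and $\langle x-Tx,\psi(x-q)\rangle\ge0$ for all $x\in E$ and $q\in\operatorname{Fix}(T)$;

(iii) *demicompact* if every bounded sequence with $z_n-Tz_n\to0$ has a convergent subsequence.

For $p=2$, (ii) is the notion used in [2].

**Lemma 2.** *There is $\omega_0\in(0,1/2]$, depending only on $p$, with the following property. Let $\theta\in(0,1]$, $\omega\in[0,\omega_0]$, $u,f,g\in\mathbb R$, and $u^+=u-\theta(g+\omega f)$. Then*

$$\begin{aligned}|u^+|^p&+p\theta\big[g\psi(u-f)+\omega f\psi(u)\big]+c\theta|f|^p+\frac c\theta|V(u^+)-V(u)|^2\\&\le|u|^p+C\theta(|u|+|f|+|g|)^{p-2}(f-g)^2.\end{aligned} \tag{7}$$

*Proof.* Put $w=u-f$, $e=f-g$, and $X=(|u|+|f|+|g|)^{p-2}e^2$. Then

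$$|u|^p-|u^+|^p=p\theta(g+\omega f)\psi(w)+\Delta_w(f)-\Delta_w\big((1-\theta)f+\theta(e-\omega f)\big).$$

By convexity, the last $\Delta_w$ is at most $(1-\theta)\Delta_w(f)+\frac\theta2\Delta_w(2e)+\frac\theta2\Delta_w(-2\omega f)$. By (5),

$$\Delta_w(2e)\le CX,\qquad \Delta_w(-2\omega f)\le C\omega^2\Delta_w(f),\qquad f\psi(w)\ge f\psi(u)-C\Delta_w(f).$$

For small $\omega_0$, it follows that

$$|u|^p-|u^+|^p\ge p\theta\big[g\psi(w)+\omega f\psi(u)\big]+\tfrac\theta2\Delta_w(f)-C\theta X.$$

Finally, $\Delta_w(f)\ge c|f|^p$. Distinguishing the cases $|e|\le|f|$ and $|e|>|f|$, we also have

$$|V(u^+)-V(u)|^2\le C\theta^2(|w|+|f|+|e|)^{p-2}(f^2+e^2)\le C\theta^2(\Delta_w(f)+X).$$

This proves (7). $\square$

The next lemma says that an accretive operator is almost constant near the end of a long chord on which its defining inequality is almost an equality. It is related to Bruck's observation [14] that a nonexpansive map is almost affine where it is almost isometric. This is where the operator must be defined on the whole space.

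**Lemma 3.** *Let $B:E\to E$ be accretive and 1-Lipschitz. If $u=z-z'$ and $0\le\lambda\le1/2$, then*

$$\|Bz-B(z-\lambda u)\|^p\le C\Big[\lambda^{p-1}\langle Bz-Bz',\psi(u)\rangle+\lambda^p\|u\|^{p-1}\|Bz-Bz'\|+\lambda^{p+1}\|u\|^p\Big]. \tag{8}$$

*Proof.* By the contraction principle, there is $\xi\in E$ with $\xi=Bz-Bm$, where $m=z-\lambda u+\xi/2$. The Lipschitz condition gives $\|\xi\|\le2\lambda\|u\|$ and $\|Bz-B(z-\lambda u)\|\le\frac32\|\xi\|$.

Accretivity for the pair $z,m$ gives $\langle\xi,\psi(\lambda u-\xi/2)\rangle\ge0$. Hence, by (6),

$$c\|\xi\|^p\le\lambda^{p-1}\langle\xi,\psi(u)\rangle.$$

Accretivity for the pair $m,z'$ gives $\langle Bm-Bz',\psi(u+\xi/(2-2\lambda))\rangle\ge0$. Hence, again by (6),

$$\langle Bm-Bz',\psi(u)\rangle\ge-C\big(\|Bz-Bz'\|+\lambda\|u\|\big)\lambda\|u\|^{p-1}.$$

Since $\xi=(Bz-Bz')-(Bm-Bz')$, inequality (8) follows. $\square$

We shall regard a long piece of an orbit as one point of a weighted sequence space, on which the iteration acts as a shift. The following definition describes such objects in a form that survives subtraction of the mean velocity.

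**Definition 4.** Fix $\kappa\in(0,1]$. A *frame* consists of numbers $\theta\in(0,1]$ and $\eta\in(0,\omega_0]$, sequences $w(j)>0$, $\rho(j)\in[\kappa,1]$, $\omega(j)$, and accretive $\eta$-Lipschitz operators $B_j:E\to E$, where $j\in\mathbb Z$. It must be of one of two types:

(I) $\kappa\eta\le\omega(j)\le\eta$ for all $j$;

(K) $\theta=\rho(j)=1$ and $\omega(j)=0$ for all $j$.

Let $W$ be the space of $z:\mathbb Z\to E$ with $\|z\|^p=\sum_jw(j)\|z(j)\|^p<\infty$. It is a subspace of an $L^p$ space, and pairings and norms on it carry the weights $w(j)$. Put $(Sz)(j)=z(j+1)$ and $(Bz)(j)=B_jz(j)$. We require $B0\in W$. Scalar sequences act on $W$ by multiplication. The frame is *$N$-slow* if, for all $j$,

$$\Big|\log\frac{w(j+1)}{w(j)}\Big|+|\rho(j+1)-\rho(j)|+|\omega(j+1)-\omega(j)|\le\frac\theta N. \tag{9}$$

In such a frame, the *chain* generated by $P_0,f,g\in W$ is

$$h=\rho(g+\omega f),\qquad P_{n+1}=P_n-\theta S^nh,\qquad Q_n=P_n-S^nf. \tag{10}$$

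Write $a=\max\{\|f\|,\|g\|\}$ and $b=\|f-g\|$. The *defect* $\delta(\tau)$ is the maximum, over $0\le\theta n\le\tau$, of $\|BQ_n-S^ng\|$ and, in type (I) only, of $\|BP_n-S^nf\|$. Finally, put

$$\begin{aligned}\mathcal D_{n,k}={}&\langle\rho(BQ_n-BQ_{n+k}),\psi(Q_n-Q_{n+k})\rangle\\&+\langle\rho\omega(BP_n-BP_{n+k}),\psi(P_n-P_{n+k})\rangle.\end{aligned}$$

By accretivity, every coordinate contributes a nonnegative amount to each of these two terms.

**Lemma 5.** *Consider a chain with $a>0$ in an $N$-slow frame. Let $R\ge2$ and $\delta=\delta(4R)$, and assume that $\varepsilon:=R^2/N+R\delta/a\le1$. Then there is an integer $k$ with $R\le\theta k<2R$ such that $\bar v=(P_0-P_k)/(\theta k)$ satisfies*

$$\|h-\bar v\|\le Ca\Big((b/a)^{2/p}\log R+\varepsilon^{1/p}+1/R\Big), \tag{11}$$

*and $\mathcal D_{n,k}\le CR^{p-2}a^p$ for $0\le n\le k$.*

*Proof.* The hypothesis gives $4R\le2N$ and $\delta\le a/R$. By (9), $\|S^{\pm n}\|^p\le e^{\theta n/N}$. For $0\le\theta n\le4R$, it follows that $\|S^n\|\le C$ and

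$$\|S^nh-\rho(S^ng+\omega S^nf)\|\le Ca\theta n/N. \tag{12}$$

Let $k$ be any integer with $\tau=\theta k\in[1/R,2R)$, and let $0\le n\le k$. Put

$$u_n=P_n-P_{n+k},\quad F=S^nf-S^{n+k}f,\quad G=S^ng-S^{n+k}g,\quad u^+=u_n-\theta\rho(G+\omega F).$$

Then $u_{n+1}=Su_n$, $u_n-F=Q_n-Q_{n+k}$, and $\|F-G\|\le Cb$. Moreover,

$$\|u_n\|+\|F\|+\|G\|\le C\tau a. \tag{13}$$

This is clear if $\tau\ge1$, which covers type (K). In type (I), use $\|F\|\le\eta\|u_n\|+2\delta$, $\|G\|\le\eta\|u_n-F\|+2\delta$, and $\delta\le\tau a$.

By (12), $\|u^+-u_{n+1}\|\le C\theta\tau a/N$. Since also $\|u_n\|^p-\|Su_n\|^p\le\theta\|u_n\|^p/N$, we obtain

$$\|u_n\|^p-\|u^+\|^p\le C\theta(\tau a)^p/N.$$

Apply Lemma 2 pointwise with the parameters $\theta\rho(j)$ and $\omega(j)$, and integrate. The bracket in (7) becomes $p\theta\mathcal D_{n,k}$, up to an error of at most $C\theta\delta(\tau a)^{p-1}$. Using Hölder's inequality, and then (6) to replace $u^+$ by $u_{n+1}$, we get

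$$\theta^2\mathcal D_{n,k}+\|V(u_{n+1})-V(u_n)\|_2^2\le C\theta^2\tau^{p-2}a^p\varepsilon_\tau, \tag{14}$$

where $\varepsilon_\tau=(b/a)^2+\tau^2/N+\tau\delta/a\le C$.

The triangle inequality in $L^2$ and (6) now give

$$\|u_0-u_k\|^p\le C\|V(u_0)-V(u_k)\|_2^2\le C\tau^pa^p\varepsilon_\tau.$$

The mean velocities $v_k=(P_0-P_k)/(\theta k)$ satisfy $v_k-v_{2k}=(u_0-u_k)/(2\tau)$. Hence

$$\|v_k-v_{2k}\|\le Ca\,\varepsilon_\tau^{1/p}. \tag{15}$$

Let $k_0=\lceil1/(\theta R)\rceil$. If $k_0=1$, then $v_{k_0}=h$. Otherwise the frame is of type (I), and $\theta n<1/R$ for $n<k_0$. The argument for (13), together with (12), then gives $\|h-S^nh\|\le Ca/R$ for these $n$. In both cases, $\|h-v_{k_0}\|\le Ca/R$.

Choose $k=2^ik_0$ with $R\le\theta k<2R$. Sum (15) over the $O(\log R)$ lags $k_0,2k_0,\dots,k/2$. The last two terms of $\varepsilon_\tau$ give geometric series, and (11) follows. The bound on $\mathcal D_{n,k}$ is contained in (14). $\square$

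The following lemma is the main step.

**Lemma 6.** *There is $\eta_1=\eta_1(p,\kappa)>0$ with the following property. If $\eta\le\eta_1$ and $N\ge20$, then no chain in an $N$-slow frame satisfies*

$$b>0,\quad a\le b(\log N)^p,\quad \delta(N)\le\frac bN,\quad\text{and, in type (K),}\quad\|Sf-g\|\le\Big(\frac14+\frac1N\Big)b. \tag{16}$$

*Proof.* Suppose that (16) holds. In type (I), $b\le\eta a+2b/N$. In type (K),

$$0.9\,b\le\|Sf-Sg\|\le\|Sf-g\|+\eta\|Q_0-Q_1\|+2b/N\le0.4\,b+C\eta a.$$

Thus $b\le C\eta a$ in both cases, and

$$1/\eta\le C(\log N)^p. \tag{17}$$

By taking $\eta_1$ small, we may therefore assume that $N$ exceeds any bound depending only on $p$ and $\kappa$. We shall construct a chain with the same $\eta$ that satisfies (16) for $N'=N^{1/(10p)}\ge20$. Repeating the construction then contradicts (17).

Apply Lemma 5 with $R=N^{1/3}$, so that $\varepsilon\le3N^{-1/3}$. Since $a(b/a)^{2/p}\le b(\log N)^{p-2}$, we obtain $\|h-\bar v\|\le Cb(\log N)^{p-1}$. Define

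$$v=\frac{\bar v}{\rho(1+\omega)},\qquad \tilde f=f-v,\qquad \tilde g=g-v,\qquad \tilde B=B-v,\qquad \tilde P_0=P_0-s_0\bar v,$$

where $s_0=N'+1/\kappa$. With $\tilde B$ in place of $B$, we have an $N'$-slow frame. The new chain has $\tilde h=h-\bar v$ and $\tilde b=b$. From

$$h-\bar v=\rho\big((1+\omega)\tilde g+\omega(f-g)\big)$$

we get, for large $N$,

$$\tilde a\le Cb(\log N)^{p-1}\le b(\log N')^p. \tag{18}$$

It remains to estimate the defect. Let $0\le\theta n\le N'$, so that $n\le k$. Since $\bar v=k^{-1}\sum_{i<k}S^ih$, this formula and (9) give

$$\|S^n\bar v-\bar v\|+\|S^nv-v\|\le CaN'/R. \tag{19}$$

Consequently, up to errors of norm at most $CaN'^2/R$,

$$\tilde P_n=P_n-(s_0-\theta n)\bar v,\qquad \tilde Q_n=Q_n-\Big(s_0-\theta n-\frac1{\rho(1+\omega)}\Big)\bar v. \tag{20}$$

The coefficients of $\bar v$ in (20) take values in $[0,s_0]$.

Let $Z_n$ stand for $Q_n$ or, in type (I), also for $P_n$. By (19),

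$$\Big\|\bar v-\frac{Z_n-Z_{n+k}}{\theta k}\Big\|\le\frac{CaN'}R.$$

Moreover, $\|Z_n-Z_{n+k}\|\le CRa$ and $\|BZ_n-BZ_{n+k}\|\le Ca$. By Lemma 5 and the lower bounds on $\rho$ and $\omega$,

$$\langle BZ_n-BZ_{n+k},\psi(Z_n-Z_{n+k})\rangle\le CR^{p-2}a^p/\eta.$$

Let $s$ be any sequence with values in $[0,s_0]$. Apply Lemma 3 in each coordinate to the pair $Z_n(j),Z_{n+k}(j)$, with $\lambda=s(j)/(\theta k)\le CN'/R$. Summing with the weights and using Hölder's inequality, we obtain

$$\|B(Z_n-s\bar v)-BZ_n\|\le Ca\Big(\frac{N'^{\,1+1/p}}{(\eta R)^{1/p}}+\frac{N'^2}R\Big). \tag{21}$$

By (19)–(21), the new defect $\tilde\delta(N')$ is at most $b/N$ plus a constant multiple of the right side of (21). Now

$$N'^{\,2+1/p}R^{-1/p}\le N^{-1/(12p)},\qquad N'^3/R\le N^{-1/6},$$

while $a/b$ and $1/\eta$ are $O((\log N)^p)$. Hence $\tilde\delta(N')\le b/N'$ for large $N$.

In type (K), (19) also gives

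$$\|S\tilde f-\tilde g\|\le\|Sf-g\|+CaN'/R\le(1/4+1/N')b.$$

Together with (18), this proves (16) for $N'$. $\square$

## 3. Main Results

We treat (3) and (4) together, under the following assumption.

**Assumption 7.**

(i) $T:E\to E$ is an $L$-Lipschitz pseudocontraction with $L\ge1$ and $\operatorname{Fix}(T)\ne\emptyset$. We write $A=I-T$ and $\Lambda=1+L$.

(ii) The parameters satisfy $0<\alpha_n\le\beta_n$, the point $x_0\in E$ is arbitrary, and

$$y_n=x_n-\beta_nAx_n,\qquad x_{n+1}=x_n-\alpha_n(Ay_n+\omega_nAx_n). \tag{22}$$

Either $\omega_n=\beta_n$ for all $n$, which is (3), or $\omega_n=0$ and $\alpha_n=\beta_n$ for all $n$, which is (4).

(iii) With $\theta_n=\alpha_n/\beta_n$ and $t_n=\sum_{j<n}\theta_j$, there is $\Gamma\ge0$ such that

$$\Big|\log\frac{\alpha_{n+1}}{\alpha_n}\Big|+\Big|\log\frac{\beta_{n+1}}{\beta_n}\Big|\le\frac{\Gamma\theta_n}{1+t_n}\qquad(n\ge0). \tag{23}$$

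Constant parameters satisfy (23) with $\Gamma=0$. Condition (23) also holds for $\alpha_n=\beta_n=1/\log(n+3)$, and for $\alpha_n=(n+1)^{-r}$, $\beta_n=(n+1)^{-s}$ with $0<s\le r<1$. It is inherited by every tail of the sequences. Hence, if $\beta_n\to0$, the next theorem applies after finitely many steps.

**Theorem 8.** *There are $\beta_*,C>0$, depending only on $p,L,\Gamma$, with the following property. Let Assumption 7 hold with $\beta_n\le\beta_*$ for all $n$, and let $q\in\operatorname{Fix}(T)$. Then:*

*(i) $\|x_n-q\|\le2\|x_0-q\|$ for all $n$, and $\lim_n\|x_n-q\|$ exists.*

*(ii) For all $n$,*

$$\min_{j\le n}\beta_j\|x_j-Tx_j\|\le C\|x_0-q\|\,\frac{\log(2+t_n)}{\sqrt{1+t_n}}. \tag{24}$$

*(iii) If $\sum\alpha_n\beta_n=\infty$, then $\liminf_n\|x_n-Tx_n\|=0$. If, in addition, $T$ is demicompact or $\{x_n\}$ lies in a compact set, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

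*Proof.* From now on, constants may depend on $p,L,\Gamma$. By translation, let $q=0$. We may assume that $D:=2\|x_0\|>0$. Put

$$f_n=\beta_nAx_n,\qquad g_n=\beta_nAy_n,\qquad e_n=f_n-g_n.$$

Then $x_{n+1}=x_n-\theta_n(g_n+\omega_nf_n)$ and $\|e_n\|\le\Lambda\beta_n\|f_n\|$. Lemma 2 and accretivity give

$$\|x_{n+1}\|^p+c\theta_n\|f_n\|^p+\frac c{\theta_n}\|V(x_{n+1})-V(x_n)\|_2^2\le\|x_n\|^p+C\theta_n\|x_n\|^{p-2}\|e_n\|^2. \tag{25}$$

*Step 1: a piece of the orbit as a chain.* Suppose that $\|x_j\|\le D$ for $j\le m$. Let $N\ge N_0$, where $N_0$ is a sufficiently large constant, and let $n_0$ satisfy $2N\le t_{n_0}\le t_m-2N$. Put

$$M=N/(\log N)^2,\qquad \mathcal I=\{j:|t_j-t_{n_0}|\le N\}.$$

For $j\in\mathbb Z$, let $\hat\jmath$ be the nearest element of $\mathcal I$. Define

$$\theta=\max_{\mathcal I}\theta_j,\quad \eta=\Lambda\max_{\mathcal I}\beta_j,\quad \rho(j)=\theta_{\hat\jmath}/\theta,\quad \omega(j)=\omega_{\hat\jmath},\quad B_j=\beta_{\hat\jmath}A.$$

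Let $w(j)$ be proportional to $\exp(-\theta|j-n_0|/(2M))$, with $\sum_jw(j)=1$.

By (23), $\log\theta_j$ and $\log\beta_j$ change by at most $C\theta/N$ per step on $\mathcal I$, and by at most $C$ in total. We therefore have an $M$-slow frame, with $\kappa$ depending only on $L$ and $\Gamma$. We take $\beta_*$ so small that $\eta\le\min\{\eta_1,\omega_0,1/4\}$. Consider the chain generated by

$$P_0(j)=x_{\hat\jmath},\qquad f(j)=f_{\hat\jmath},\qquad g(j)=g_{\hat\jmath}.$$

The identity $(P_0-SP_0)(j)=\theta h(j)$ holds whenever $j,j+1\in\mathcal I$. At all other indices it has an error of at most $2\theta D$, and these indices have total weight at most $Ce^{-(\log N)^2/3}$. Thus

$$\|P_n-S^nP_0\|\le DN^{-8}\qquad(0\le\theta n\le M).$$

Using also the slow variation of $\beta_j$, we obtain

$$\delta(\tau)\le Ca\tau/N+DN^{-8}\qquad(\tau\le M). \tag{26}$$

For scheme (4), the identity $x_{j+1}-y_j=e_j$ gives in addition

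$$\|Sf-g\|\le\eta b+Ca/N+DN^{-8}.$$

*Step 2: estimates of $a$ and $b$.* If both $b>D/N$ and $a\le b(\log N^{1/3})^p$ held, the last two estimates would imply (16) with $N^{1/3}$ in place of $N$. By Lemma 6, therefore,

$$b\le Ca(\log N)^{-p}+D/N. \tag{27}$$

Suppose that $a\ge D/\sqrt N$. Apply Lemma 5 to the $M$-slow frame with $R=c_1\sqrt M$, where $c_1$ is a small constant. By (26) and (27), as $N\to\infty$,

$$\varepsilon\le c_1^2+o(1),\qquad (b/a)^{2/p}\log R=o(1).$$

Since $b\le\eta a$, we have $\|h\|\ge ca$. For small $c_1$ and large $N_0$, (11) now yields $\|\bar v\|\ge ca/2$. On the other hand, $\|\bar v\|\le3D/R$. Hence, whether or not $a\ge D/\sqrt N$,

$$a\le\frac{CD\log N}{\sqrt N},\qquad b\le\frac{CD}{\sqrt N\log N}. \tag{28}$$

The second bound follows from the first, (27), and $p\ge2$.

*Step 3: summation of the errors.* If $|t_j-t_{n_0}|\le M$, then $w(j)\ge c\theta_j/M$. By Jensen's inequality and (28),

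$$\sum_{|t_j-t_{n_0}|\le M}\theta_j\|e_j\|^2\le CMb^2\le\frac{CMD^2}{N(\log N)^2}.$$

For $j\le m$, let $d_j=\min\{t_j,t_m-t_j\}$. The indices with $2N\le d_j<4N$ are covered by $O(N/M)$ such windows. Summing over $N=2^iN_1$, $i\ge0$, we obtain, for every $N_1\ge N_0$,

$$\sum_{j\le m,\ d_j\ge2N_1}\theta_j\|e_j\|^2\le\frac{CD^2}{\log N_1}. \tag{29}$$

The other indices $j\le m$ contribute at most $CN_1\beta_*^4D^2$. By (25),

$$\|x_{m+1}\|^p\le\|x_0\|^p+CD^p\big(1/\log N_1+N_1\beta_*^4\big).$$

Choose first $N_1$ large and then $\beta_*$ small, so that the right side is at most $D^p$. By induction, $\|x_n\|\le D$ for all $n$, and

$$\sum_n\theta_n\|e_n\|^2<\infty. \tag{30}$$

Together with (25), this proves (i).

If $t_n\ge5N_0$, apply (28) with $m=n$ and $N=t_n/5$. Since $\min_{\mathcal I}\|f_j\|\le a$, this gives (24). For $t_n<5N_0$, (24) is trivial.

*Step 4: proof of (iii).* Let $\sum\alpha_n\beta_n=\infty$, so that $t_n\to\infty$. Suppose that $\|Ax_n\|\ge\epsilon>0$ for all large $n$. We may assume $\beta_*\le1/(100\Lambda)$. Divide the large indices into consecutive intervals $J$ with

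$$\frac1{100\Lambda}\le\sum_J\alpha_n\le\frac1{50\Lambda}.$$

Since $\|Ax_{n+1}-Ax_n\|\le2\Lambda\alpha_n\|Ax_n\|$, on each $J$ the vector $Ax_n$ differs from its first value by at most a tenth of the norm of that value. So the total displacement of $x_n$ over $J$ is at least $c\epsilon$. By (6) and the Cauchy–Schwarz inequality,

$$c\epsilon^p\le\Big(\sum_J\theta_n\Big)\sum_J\theta_n^{-1}\|V(x_{n+1})-V(x_n)\|_2^2.$$

By (25) and (30), the numbers $(\sum_J\theta_n)^{-1}$ are therefore summable over the intervals $J$.

Suppose that $J$ contains an index $n$ with $\beta_n(1+t_n)\ge C_1$, where $C_1$ is a large constant. By (23), $\beta_j\asymp\beta_n$ whenever $|t_j-t_n|\le(1+t_n)/2$. The interval $J$ cannot leave this range, because $\sum_J\theta_j\beta_j\le1$. Hence

$$\sum_J\alpha_j\beta_j\le C\beta_n\le C\Big(\sum_J\theta_j\Big)^{-1}.$$

The remaining intervals contribute at most $C_1^2\sum_n\theta_n(1+t_n)^{-2}<\infty$ to $\sum\alpha_n\beta_n$. Thus $\sum\alpha_n\beta_n<\infty$, a contradiction.

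Under either compactness hypothesis, a subsequence of $\{x_n\}$ now converges to a fixed point $q'$. By (i), $\lim\|x_n-q'\|$ exists, so $x_n\to q'$. $\square$

For constant parameters, no compactness is needed. The last part of the next proof adapts an argument of Reich [15] and Tan and Xu [16] for nonexpansive maps.

**Theorem 9.** *Let Assumption 7 hold with constant parameters $0<\alpha\le\beta\le\beta_*(p,L,0)$. Then $x_n-Tx_n\to0$, and $\{x_n\}$ converges weakly to a fixed point of $T$. Moreover, for $n\ge1$,*

$$\min_{j\le n}\|x_j-Tx_j\|\le C(p,L)\operatorname{dist}(x_0,\operatorname{Fix}(T))\,\frac{\log(n+2)}{\sqrt{n\alpha\beta}}. \tag{31}$$

*Proof.* Estimate (31) follows from (24). By (25) and (30), $Ax_n\to0$.

The resolvent $\mathcal J=(I+A/(2\Lambda))^{-1}$ is defined on $E$ and nonexpansive, and $\|z-\mathcal Jz\|\asymp\|Az\|$. Browder's principle [17] states that, for a nonexpansive map $\mathcal J$ of a uniformly convex Banach space, $z_n\rightharpoonup z$ and $z_n-\mathcal Jz_n\to0$ imply $\mathcal Jz=z$. Hence every weak cluster point of $\{x_n\}$ is a fixed point of $T$. Let $q$ and $q'$ be two such points, and translate so that $q=0$.

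Write $U$ for one step of (22), and let $\mathcal E(z)=\sum_j\theta_j\|e_j\|^2$ for the orbit starting at $z$. Suppose that $\{z_n\}$ is bounded and $Az_n\to0$. Each term of $\mathcal E(z_n)$ tends to zero, and the tails are uniformly small by (29) with $m\to\infty$. So $\mathcal E(z_n)\to0$. Applying Lemma 2 to the difference of two orbits gives, for any two such sequences,

$$\sup_{m\ge0}\|U^mz_n-U^mz_n'\|\le\|z_n-z_n'\|+o(1). \tag{32}$$

We use the following consequence of uniform convexity. Let $0<\lambda<1$ and let $\{u_n\}$ be bounded. If

$$\|z_n\|\le\lambda\|u_n\|+o(1)\quad\text{and}\quad\|u_n-z_n\|\le(1-\lambda)\|u_n\|+o(1),$$

then $z_n-\lambda u_n\to0$.

Taking $u_n=x_n$ and $z_n=\mathcal J(\lambda x_n)$ shows that $A(\lambda x_n)\to0$. Thus (32) applies to $\lambda x_n$, paired with $0$, $x_n$, or $q'$. Next take $u_n=x_{n+m_n}$ and $z_n=U^{m_n}(\lambda x_n)$, with arbitrary $m_n\ge0$. Since $\lim\|x_n\|$ exists, we obtain

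$$\sup_m\|U^m(\lambda x_n)-\lambda x_{n+m}\|\to0.$$

By (32),

$$\sup_m\|\lambda x_{n+m}-q'\|\le\|\lambda x_n-q'\|+o(1).$$

So $\lim_n\|\lambda x_n-q'\|$ exists for every $\lambda\in(0,1)$. By (5), uniformly in $n$,

$$\|q'-\lambda x_n\|^p=\|q'\|^p-p\lambda\langle x_n,\psi(q')\rangle+O(\lambda^2).$$

Letting $\lambda\to0$, we see that $\lim_n\langle x_n,\psi(q')\rangle$ exists. Along the two subsequences, this limit equals $0$ and $\|q'\|^p$. Hence $q'=0=q$. $\square$

As in [2], parallel and cyclic steps can be combined to treat finitely many operators.

**Corollary 10.** *Let $T_1,\dots,T_r:E\to E$ be $L$-Lipschitz pseudocontractions with $L\ge1$ and a common fixed point. On $E^r$, define*

$$(\mathbf Tz)_i=\tfrac12(T_iz_i+z_{i+1}),\qquad z_{r+1}=z_1.$$

*Apply (3) or (4) to $\mathbf T$, with constant parameters as in Theorem 9. Then all $r$ components converge weakly to the same point of $\bigcap_i\operatorname{Fix}(T_i)$.*

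*Proof.* With the $\ell^p$-sum norm, $E^r$ is a closed subspace of an $L^p$ space, and the cyclic shift $\sigma$ is an isometry. Hence $\mathbf T$ is an $L$-Lipschitz pseudocontraction. Translate a common fixed point to $0$. If $\mathbf Tz=z$, then

$$0=2\langle z-\mathbf Tz,\psi(z)\rangle\ge\|z\|^p-\langle\sigma z,\psi(z)\rangle\ge0.$$

Equality in Hölder's inequality gives $\sigma z=z$, and then $T_iz_1=z_1$ for every $i$. The result follows from Theorem 9. $\square$

## 4. An Example

In Hilbert spaces, the convergence of (3) uses the accretivity inequality only against fixed points, which is why the results of [2, 3, 5] cover quasi-pseudocontractive operators. Our proof uses it between different points of the orbit and at points off the orbit. The following example shows that the weaker hypothesis does not suffice.

**Example 11.** *Let $p>2$, $L>1$, and $0<\alpha\le\beta\le1/4$. There is an $L$-Lipschitz quasi-pseudocontractive operator $T$ on $\ell_p^4$, with $\operatorname{Fix}(T)=\{0\}$, for which the operator $U$ in (2) has a nonconstant periodic orbit.*

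Put $\theta=\alpha/\beta$, and identify the last two coordinates with $\mathbb C$. For a large integer $m$, let $\mu$ be the small root of

$$1-\theta(1+\beta)\mu+\theta\mu^2=e^{i\pi/m}.$$

Then $\mu\sim-i\pi/(m\theta(1+\beta))$. Taking absolute values in the equation gives

$$2(1+\beta)\operatorname{Re}\mu=\big(\theta(1+\beta)^2-2+o(1)\big)|\mu|^2<0,$$

so $|1-\mu|>1$.

Fix $1<\gamma<p/2$. For small $\sigma>0$, put

$$\zeta_n=\sigma e^{i\pi n/m},\qquad \epsilon_n=(-1)^n\sigma^\gamma,\qquad s=\frac\theta2\Big(1+\frac{\beta\theta}4\Big),\qquad s'=s-\frac\theta4>0.$$

Define the $2m$-periodic sequences

$$x_n=(1+s\epsilon_n,\ 1-s\epsilon_n,\ \zeta_n),\qquad y_n=(1+s'\epsilon_n,\ 1-s'\epsilon_n,\ (1-\mu)\zeta_n).$$

Let $\mathcal P$ consist of these $4m$ distinct points and the origin. Prescribe $A_00=0$ and

$$\beta A_0x_n=\big(\tfrac\theta4\epsilon_n,\ -\tfrac\theta4\epsilon_n,\ \mu\zeta_n\big),\qquad \beta A_0y_n=\big(\epsilon_n,\ -\epsilon_n,\ \mu(1-\mu)\zeta_n\big).$$

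Direct substitution shows that (22) holds for $A_0$, with $\omega_n=\beta$.

At every nonzero $z\in\mathcal P$, and for small $\sigma$,

$$\langle A_0z,\psi(z)\rangle\ge c'\sigma^{2\gamma}-C'\sigma^p>0,$$

where $c',C'>0$ do not depend on $\sigma$. Since $\gamma>1$, the Lipschitz constant of $A_0$ on $\mathcal P$ is at most $C|\mu|/\beta+o(1)$ as $\sigma\to0$. Given any $\ell>0$, we can therefore choose $m$ large and then $\sigma$ small, and extend $A_0$ coordinatewise to an $\ell$-Lipschitz operator on $\ell_p^4$.

Put $A0=0$ and, for $z\ne0$,

$$Az=A_0z+\Big(\max\big\{0,-\langle A_0z,\psi(z/\|z\|)\rangle\big\}+\ell\operatorname{dist}(z,\mathcal P)\Big)\frac z{\|z\|}.$$

By (6) and $\|A_0z\|\le\ell\|z\|$, the operator $A$ is $C\ell$-Lipschitz. It agrees with $A_0$ on $\mathcal P$, and $\langle Az,\psi(z)\rangle>0$ for all $z\ne0$. For $\ell\le(L-1)/C$, the operator $T=I-A$ has all the stated properties.
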